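\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cro}{\operatorname{cr}}

\title{The Length of Polyhedral Proofs of Tur\'an's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Raymond derived Tur\'an's bound for graphs on $n$ vertices with no clique of size $a$ from the natural integer program, using about $2^n$ Chv\'atal--Gomory cuts with coefficients in $\{0,1\}$. We show that, for such cuts, this is optimal up to the constant in the exponent: for fixed $a\geq 3$, every derivation whose cuts have coefficients in $\{0,1\}$ has length $2^{\Omega(n)}$. In particular, clique, wheel and web inequalities cannot give a subexponential proof. The restriction on the coefficients cannot be dropped. Using weighted versions of the doubling inequalities, with coefficients at most $n^2/4$, we construct a derivation of length $O(n^{2a})$.
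\end{abstract}

\maketitle

\section{Introduction}

By a theorem of Mantel \cite{Man}, a graph with $n$ vertices and more than $\lfloor n^2/4\rfloor$ edges contains a triangle. Tur\'an \cite{Tur} extended this to all cliques. Among the graphs on $n$ vertices with no clique of size $a$, none has more edges than the \emph{Tur\'an graph}, the complete $(a-1)$-partite graph whose parts differ in size by at most one.

Raymond \cite{Ray} gave a polyhedral proof of this bound. She starts from the inequalities which say that every set of $a$ vertices misses an edge. For each larger set $S$ in turn, she adds up the bounds for the subsets of size $|S|-1$, divides, and rounds down. This takes one Chv\'atal--Gomory cut for each $S$, and so nearly $2^n$ cuts in all. She also shows that doubling, wheel and web inequalities give facets of the underlying polytope, and she suggests that a well-chosen sequence of cuts might succeed for hypergraphs too. We ask how short such a sequence can be for graphs, and whether the other inequalities help.

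The cuts in Raymond's derivation are \emph{rank inequalities}, meaning that all their coefficients are $0$ or $1$. So are the wheel and web inequalities. Our main result, Theorem~\ref{lower}, says that when $n/a$ is large, every derivation of Tur\'an's bound by rank inequalities has at least
$$2^{cn/a}$$
cuts, where $c>0$ is an absolute constant. The supports and right-hand sides of the cuts are arbitrary, as are the multipliers used to obtain them. For fixed $a$, Raymond's derivation is therefore optimal in its class, up to the constant in the exponent.

Larger coefficients change the answer. In Theorem~\ref{upper} we derive the same bound from the same program with at most
$$a\,n^2\binom{n}{a-1}^2$$
cuts, whose coefficients are at most $n^2/4$. This length is polynomial in the size of the program, uniformly in $a$.

\subsection{Some Notation}

Graphs have vertex set $V=[n]=\{1,\ldots,n\}$ unless we say otherwise, and $ex(n,a,2)$ is the number of edges of the Tur\'an graph. As in \cite{Ray}, the \emph{Tur\'an polytope} $T(n,a,2)$ is the convex hull of the characteristic vectors of the graphs with no clique of size $a$. For $x\in\mathbb{R}^{E(K_n)}$ and a graph $G$, we write $x(G)=\sum_{e\in E(G)}x_e$. The subgraph induced by $S$ is $G[S]$, and it has $e_G(S)$ edges. There are $e_G(S,S')$ edges between disjoint sets $S$ and $S'$. Finally, $\cro_G(A)$ is the number of edges of $G$ with exactly one end in $A$, and $A$ is \emph{optimal} for $G$ if it maximizes $\cro_G$ over all sets of vertices.

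\subsection{Previous Work}

In complemented variables, $T(n,3,2)$ was already studied by Conforti, Corneil and Mahjoub \cite{CCM}. Cutting-plane proofs go back to Chv\'atal \cite{Chv}, and their length was studied in \cite{CCT,CCH}. Chv\'atal, Cook and Hartmann \cite{CCH} bounded from below the number of \emph{rounds} of cuts for many relaxations, including one for maximum cut. For polytopes in the unit cube that number is always polynomial \cite{ES}, so it cannot yield an exponential bound on length.

Exponential lower bounds on length were proved for clique-coloring formulas by Bonet, Pitassi and Raz \cite{BPR} for small coefficients, and by Pudl\'ak \cite{Pud} in general. Both proofs go through monotone circuits, whereas ours works directly with the polytope. Large coefficients are known to help when length and memory are restricted together \cite{dR}. For Tur\'an's bound, we know of no earlier superpolynomial lower bound for rank inequalities, and of no earlier subexponential derivation.

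We borrow several ideas. The short derivation follows the symmetrization proofs of Zykov \cite{Zyk} and of Motzkin and Straus \cite{MS}. It replaces a case distinction by cuts made on one face at a time, as in \cite{CCT,DT,FGI}. The lower bound walks backwards through a proof by means of fractional points, in the spirit of \cite{CCH,BGH}. It also uses the conditioning argument of \cite{GLM}, and a simple relative of the junta theorem of \cite{FI}. We prove these tools in the form in which we need them.

\section{A Short Polyhedral Proof of Tur\'an's Theorem}

\subsection{Model}

\begin{definition}
For $n\geq a\geq 3$, let $R(n,a)$ be the set of all $x\in[0,1]^{E(K_n)}$ such that
$$x(Q)\leq \binom a2-1\quad\text{for every clique $Q$ of size $a$ in $K_n$.}$$
A \emph{cutting-plane proof} of \emph{length} $L$ is a sequence of inequalities $c^ix\leq b_i$, $1\leq i\leq L$, called \emph{lines}, with $c^i$ and $b_i$ integral, such that every $x\in R(n,a)$ that satisfies lines $1,\ldots,i-1$ also satisfies $c^ix<b_i+1$. It is a proof of \emph{Tur\'an's inequality} if its last line is $x(K_n)\leq ex(n,a,2)$. It is a \emph{rank proof} if every line has the form $x(G)\leq b$ for some graph $G$.
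\end{definition}

By linear programming duality, this says that each line is obtained from a conic combination of earlier lines and constraints of $R(n,a)$ by rounding down, and possibly weakening, the right-hand side. By induction, every line is valid for $T(n,a,2)$. As usual, lines that differ by a permutation of the vertices are counted separately.

\subsection{Proof}

For a vector $w$ of $n$ non-negative integers with sum $n$, let
$$f_w(x)=\sum_{u<v}w_uw_vx_{uv}.$$
This counts the edges after each vertex $v$ is replaced by $w_v$ copies. Put $t=ex(n,a,2)$. Then $f_w\leq t$ is Tur\'an's inequality for $w=(1,\ldots,1)$, and it is a doubling inequality of \cite{Ray} for $w=(1,\ldots,1,2,0)$. Let $w^{u\to v}$ be obtained from $w$ by moving all the weight of $u$ to $v$.

\begin{lemma}\label{merge}
Let $Q$ be a set of $a$ vertices of positive weight. Suppose that the lines derived so far, together with $R(n,a)$, imply $f_{w^{u\to v}}\leq t$ for all distinct $u,v\in Q$. Then $f_w\leq t$ can be derived with at most $an^2$ more lines.
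\end{lemma}

\proof
For distinct $u,v\in Q$, comparing coefficients gives
\begin{equation}\label{zykov}
f_w=\frac{w_uf_{w^{v\to u}}+w_vf_{w^{u\to v}}}{w_u+w_v}+w_uw_vx_{uv}\leq t+w_uw_vx_{uv}.
\end{equation}
The constraints $x_e\leq1$ imply $f_w\leq\binom n2$. Suppose that we have $f_w\leq M$ for an integer $M>t$. A point of the current polytope with $f_w-x_{uv}\geq M$ would have $x_{uv}=0$ and $f_w=M$, contrary to \eqref{zykov}. So we may add the line
$$f_w-x_{uv}\leq M-1$$
for each of the $\binom a2$ pairs in $Q$. The average of $x_{uv}$ over these pairs is less than one on $R(n,a)$. Hence the new lines imply $f_w<M$, and we may add the line $f_w\leq M-1$. We repeat this $\binom n2-t\leq \frac{n^2}{2(a-1)}$ times, using $\binom a2+1$ lines each time.
\qed

\begin{theorem}\label{upper}
For all $n\geq a\geq3$, Tur\'an's inequality has a cutting-plane proof of length at most $an^2\binom n{a-1}^2$ in which all coefficients lie between $0$ and $n^2/4$.
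\end{theorem}

\proof
Let $k=a-1$. For $0\leq m\leq n-k$, let $\mathcal S_m$ consist of the vectors $w$ with sum $n$ whose first $m$ entries equal $1$ and which have exactly $k$ other non-zero entries. We derive $f_w\leq t$ for all $w\in\mathcal S_m$ by induction on $m$.

If $w\in\mathcal S_0$, the coefficients of $f_w$ add up to the number of edges of a complete $k$-partite graph on $n$ vertices. This is at most $t$, so the constraints $x_e\leq1$ imply $f_w\leq t$. If $w\in\mathcal S_m$ with $m\geq1$, let $Q$ consist of the vertex $m$ and the $k$ later vertices of positive weight. Then $w^{u\to v}\in\mathcal S_{m-1}$ for all distinct $u,v\in Q$, and Lemma~\ref{merge} applies.

The only member of $\mathcal S_{n-k}$ is $(1,\ldots,1)$. The number of uses of Lemma~\ref{merge} is
$$\sum_{m=1}^{n-k}\binom{n-m}k\binom{n-m-1}{k-1}\leq\binom nk^2.$$
Every coefficient is non-negative and at most some product $w_uw_v\leq n^2/4$.
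\qed

\section{Rank Proofs of Tur\'an's Theorem}

This section is devoted to the lower bound.

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $n_0$ such that, for all $a\geq3$ and $n\geq n_0a$, every rank proof of Tur\'an's inequality from $R(n,a)$ has length at least $2^{cn/a}$.
\end{theorem}

The work is in the case $a=3$. There, the last line is tight at every balanced bipartition. We move to earlier and earlier lines that are tight at every balanced bipartition in which a few vertices have prescribed sides. The sides are prescribed by a random set $W$ of density $1/100$. Each move adds more prescribed vertices. We then show that, with probability exponentially close to one, almost all of them can be released again. If the proof were short, the walk would never end.

Until Section~\ref{general}, we take $a=3$ and assume that $n$ is large.

\subsection{General considerations}

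If $x(G)\leq b$ is valid for $T(n,3,2)$, then $\cro_G(A)\leq b$ for all $A\subseteq V$, since bipartite graphs have no triangles. So any $A$ with $\cro_G(A)=b$ is optimal for $G$. For such an $A$, every vertex has at least as many neighbors on the other side as on its own side. A \emph{half} is a subset of $V$ of size $\lfloor n/2\rfloor$.

\begin{definition}
Let $x(G)\leq b$ be valid for $T(n,3,2)$, and let $W\subseteq V$. A set $X$ of at most $n/10$ vertices is a \emph{certificate} for this inequality \emph{at $W$} if
\begin{enumerate}
\item $V\setminus X$ is a clique of $G$, and
\item $\cro_G(A)=b$ for every half $A$ with $A\cap X=W\cap X$.
\end{enumerate}
\end{definition}

This property depends on $W$ only through $W\cap X$. A superset of a certificate at $W$ is again a certificate at $W$, as long as it has at most $n/10$ vertices. The empty set is a certificate for Tur\'an's inequality at every $W$.

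\begin{lemma}\label{local}
Let $B$ be a sufficiently large set, and let $y$ be the characteristic vector of a uniformly random $m$-subset of $B$, where $0.4|B|\leq m\leq0.6|B|$. Let
$$g(y)=g_0+\sum_ug_uy_u+\sum_{\{u,v\}}g_{uv}y_uy_v$$
have integer coefficients. If $g(y)$ is constant, then
\begin{equation}\label{alt}
g_{uv}-g_{u'v}-g_{uv'}+g_{u'v'}=0\quad\text{for all distinct }u,u',v,v'\in B.
\end{equation}
If it is not, then some conditioning on the values of four coordinates lowers the expectation of $g(y)$ by at least $1/100$.
\end{lemma}

\proof
Suppose that \eqref{alt} fails for $u,u',v,v'$. There are four ways to put exactly one of $u,u'$ and exactly one of $v,v'$ in the subset. The other coordinates have the same distribution in all four cases. So the alternating sum of the four conditional expectations is the left-hand side of \eqref{alt}, a non-zero integer. Two of them thus differ by at least $1/2$. In particular, $g(y)$ is not constant.

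Suppose now that \eqref{alt} holds. The change in $g$ caused by exchanging $u'$ for $u$ is then an integer that does not depend on the rest of the subset. If $g(y)$ is not constant, this integer is non-zero for some $u,u'$. For any two further elements $v,v'$, the conditions $(y_u,y_{u'},y_v,y_{v'})=(1,0,0,0)$ and $(0,1,0,0)$ give expectations that differ by at least $1$.

In both cases, each of the $16$ patterns on the four coordinates has probability at least $0.39^4>1/50$. So the expectation exceeds the smallest of the $16$ conditional expectations by at least $\frac12\cdot\frac1{50}$.
\qed

\subsection{A lower bound for $T(n,3,2)$}

Fix a rank proof with lines $x(G_i)\leq b_i$, $1\leq i\leq L$.

\subsubsection{Moving to an earlier line}

\begin{lemma}\label{step}
Let $X$ be a certificate for line $i$ at $X^+\subseteq X$, with $|X|\leq n/50$. Then there are $j<i$ and sets $Z^+\subseteq Z\subseteq V\setminus X$, with $|Z|\leq400$, such that $X\cup Z$ is a certificate for line $j$ at $X^+\cup Z^+$.
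\end{lemma}

\proof
Let $B=V\setminus X$ and $N=|B|$. Let $A$ be a uniformly random half with $A\cap X=X^+$. Then $A\cap B$ is a uniformly random subset of $B$ of a fixed size between $0.48N$ and $0.52N$. Let $\bar x_e$ be the probability that $e$ has exactly one end in $A$. We have $\bar x\in T(n,3,2)$, and $\bar x_e\leq0.52$ whenever $e$ meets $B$.

Obtain $x$ from $\bar x$ by adding $1/\binom N2$ on each edge inside $B$. If a triangle has an edge inside $B$, then all three of its edges meet $B$. Hence $x\in R(n,3)$. Since $X$ is a certificate, $x(G_i)=b_i+1$. So $x$ violates some line $j<i$, which we write as $x(G)\leq b$. With $g=b-\cro_G(A)\geq0$, the violation reads
\begin{equation}\label{viol}
0\leq\mathbb E\,g<p:=\frac{e_G(B)}{\binom N2}\leq1.
\end{equation}

The function $g$ is a quadratic polynomial with integer coefficients in the characteristic vector of $A\cap B$. As long as it is not constant, we use Lemma~\ref{local} to fix the sides of four more vertices and lower its expectation by at least $1/100$. By \eqref{viol}, this stops after $s<100p$ steps. Then $g$ is a constant integer in $[0,1)$, so it is zero. Let $Z_0$ be the set of the $4s\leq396$ vertices fixed, let $Z^+$ consist of those placed in $A$, and let $H=G[B\setminus Z_0]$.

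Let $h$ be the adjacency matrix of $H$. The quadratic coefficients of $g$ are $2h_{uv}$. By \eqref{alt}, for each pair $u,u'$, the difference $h_{uv}-h_{u'v}$ is the same for all other vertices $v$ of $H$. If all these differences vanish, $H$ is complete or empty. Otherwise there are $u,u'$ such that all other vertices are adjacent to $u$ and not to $u'$. For any two other vertices $v,v'$ we then have $h_{uv'}-h_{vv'}=h_{uu'}-h_{vu'}$, that is, $h_{vv'}=1-h_{uu'}$. So $H$ is a spanning star with center $u$, or a clique together with the isolated vertex $u'$.

If $H$ were empty, then $p\binom N2=e_G(B)\leq4sN<400pN$, which is false for large $N$. Suppose that $H$ is a star with center $u$, and let $v$ be a leaf. All four choices of sides for $u$ and $v$ occur among the remaining halves, and all these halves are optimal for $G$. Once the side of $u$ is chosen, the sides of all neighbors of $v$ in $G$ are determined. Since $v$ can be on either side, it has equally many neighbors on both. This cannot hold for both choices of the side of $u$.

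Thus $H$ is complete after the removal of at most one vertex. We obtain $Z$ by adding that vertex, if there is one, to $Z_0$.
\qed

From now on, probabilities refer to a random set $W$ that contains each vertex independently with probability $1/100$, unless we name another distribution.

\begin{lemma}\label{back}
There are absolute constants $\beta>0$ and $0<\varepsilon\leq1/100$ such that, for each $i$, the following event has probability at most $e^{-\beta n}$: line $i$ has a certificate of size at most $\varepsilon n$ at $W$, but no earlier line has a certificate of size at most $n/50$ at $W$.
\end{lemma}

\proof
Let $\beta=100^{-400}/10^5$. Choose $\varepsilon\leq1/100$ so small that $V$ has at most $e^{\beta n}$ subsets of size at most $\varepsilon n$. Fix such a subset $X$, and condition on a value of $W\cap X$ for which $X$ is a certificate for line $i$.

Apply Lemma~\ref{step} with $X^+=W\cap X$, and reveal $W\cap Z$. With probability at least $100^{-400}$ it equals $Z^+$, and then $X\cup Z$ is a certificate at $W$ for an earlier line. If not, $X\cup Z$ is still a certificate for line $i$ at $W$, and we try again with $X\cup Z$ in place of $X$. For $\lfloor n/40000\rfloor$ trials, all these sets have size at most $n/50$. All the trials fail with probability at most
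$$(1-100^{-400})^{\lfloor n/40000\rfloor}\leq e^{-2\beta n}.$$
A union bound over $X$ finishes the proof.
\qed

\subsubsection{Shrinking a certificate}

We first compare two sets at which the same inequality has certificates. The next lemma involves no randomness.

\begin{lemma}\label{two}
Let $x(G)\leq b$ be valid for $T(n,3,2)$, and let $F$ be the complement of $G$. Suppose that the inequality has certificates of size at most $n/50$ at $W$ and at $W'$, where $|W|=|W'|\leq n/50$. Let $U=W\setminus W'$ and $U'=W'\setminus W$. If every vertex of $U\cup U'$ has degree less than $n/4$ in $F$, then
$$e_F(U,U')\leq\tfrac1{20}\bigl(e_F(U)+e_F(U')\bigr).$$
\end{lemma}

\proof
Let $q=|U|=|U'|$. The union $X$ of $W$, $W'$ and the two certificates has at most $0.08n$ vertices, and it is a certificate at both $W$ and $W'$. Let $m=\lceil0.4n\rceil$. Choose disjoint sets $B,B_1\subseteq V\setminus X$ with $|B|=2m$ and $|B_1|=\lfloor n/2\rfloor-|W|-m$. Put
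$$C=(W\cap W')\cup B_1,\qquad\Delta=U\cup U'\cup B.$$
For $S\subseteq\Delta$, the quantity
$$\cro_G(C\cup S)+\cro_G\bigl(C\cup(\Delta\setminus S)\bigr)-2\cro_{G[\Delta]}(S)$$
does not depend on $S$. Now take $S=U\cup B^+$, where $B^+$ is any $m$-subset of $B$. Then $C\cup S$ and $C\cup(\Delta\setminus S)$ are halves that meet $X$ in $W$ and $W'$ respectively, so both are optimal for $G$. Hence $S$ is optimal for $G[\Delta]$. It follows that
\begin{equation}\label{bis}
\text{each set $U\cup B^+$ minimizes $\cro_{F[\Delta]}$ among the $(q+m)$-subsets of $\Delta$.}
\end{equation}

Write $d_S(v)$ for the number of neighbors of $v$ in $S$ in the graph $F$, and let $D=e_F(U\cup U',B)$. Note that $F$ has no edges inside $B$. All choices of $B^+$ give the same value in \eqref{bis}, so $\tau=d_U(u)-d_{U'}(u)$ is the same for all $u\in B$.

Let $v\in U$. Its degree in $F$ is less than $n/4$. So we can choose $B^+$ such that $B\setminus B^+$ contains all the $F$-neighbors of $v$ in $B$, and also a vertex $u$ that is not an $F$-neighbor of $v$. Exchanging $v$ for $u$ changes $\cro_{F[\Delta]}(U\cup B^+)$ by $d_U(v)-d_{U'}(v)-d_B(v)-\tau$. By \eqref{bis}, and by the symmetric argument for $U'$,
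\begin{align*}
d_B(v)&\leq d_U(v)-d_{U'}(v)-\tau&&(v\in U),\\
d_B(v)&\leq d_{U'}(v)-d_U(v)+\tau&&(v\in U').
\end{align*}
When we add these inequalities, $\tau$ cancels, and we get $D\leq2e_F(U)+2e_F(U')$.

Averaging over $B^+$ shows that the minimum in \eqref{bis} equals $e_F(U,U')+D/2$. Now consider the union of $U\cup U'$ with a uniformly random $(m-q)$-subset of $B$. It also has size $q+m$, and its expected value of $\cro_{F[\Delta]}$ is $\frac{m+q}{2m}D$. Therefore $e_F(U,U')\leq\frac q{2m}D\leq D/40$, and the lemma follows.
\qed

If $W$ and $W'$ behave like independent random sets, then a given pair is about as likely to join $U$ to $U'$ as to lie inside one of them. Lemma~\ref{two} then leaves no room for edges of $F$. We now make this precise, with $\varepsilon$ as in Lemma~\ref{back}.

\begin{lemma}\label{shrink}
Let $\gamma=\varepsilon/10^4$, and let $x(G)\leq b$ be valid for $T(n,3,2)$. The probability that it has a certificate of size at most $n/50$ at $W$, but none of size at most $\varepsilon n$, is at most $e^{-\gamma n}$.
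\end{lemma}

\proof
Assume that the probability is larger. By the Chernoff bound, $\Pr[|W|>n/50]\leq e^{-n/300}$. So the event contains a family $\mathcal W$ of sets, all of the same size, which is at most $n/50$, with $\Pr[\mathcal W]\geq e^{-2\gamma n}$. Let $F$ be the complement of $G$, and let $I$ be the set of vertices of degree at least $n/4$ in $F$.

\emph{Step 1: $|I|\leq\varepsilon n/2$.} Suppose otherwise. Take any $W\in\mathcal W$, with a certificate $X$ of size at most $n/50$. Each vertex of $I$ has at least $n/5$ $F$-neighbors outside $X$. So some $u\notin X$ has degree $d\geq\varepsilon n/10$ in $F$. All its $F$-neighbors lie in $X$; say that $d^+$ of them lie in $W$. Take a half $A$ with $A\cap X=W\cap X$ and $u\in A$. Since $A$ is optimal for $G$, counting the $G$-neighbors of $u$ on the two sides gives
$$\lfloor n/2\rfloor-1-d^+\leq\lceil n/2\rceil-(d-d^+).$$
Thus $d^+\geq d/2-1$. For a given vertex of degree $d$ in $F$, this has probability at most $2^d\,100^{1-d/2}=100\cdot5^{-d}$. Hence $\Pr[\mathcal W]\leq100n\,5^{-\varepsilon n/10}<e^{-2\gamma n}$, a contradiction.

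\emph{Step 2: conditioning.} Choose $Y\supseteq I$ and $Y^+\subseteq Y$ to maximize
$$1.001^{-|Y|}\,\Pr[\mathcal W\mid W\cap Y=Y^+].$$
For $Y=I$, some choice of $Y^+$ gives conditional probability at least $e^{-2\gamma n}$. So the maximizer satisfies $1.001^{|Y|-|I|}\leq e^{2\gamma n}$, and therefore $|Y|\leq\varepsilon n$.

Let $\mu$ be the distribution of $W$ conditioned on $W\in\mathcal W$ and $W\cap Y=Y^+$. Let $u,v\notin Y$ be distinct, and let $E$ be an event that specifies $W\cap\{u,v\}$. Bayes' rule and maximality give $\mu(E)\leq1.001^2\Pr[E]$. Consequently,
\begin{equation}\label{pairs}
\begin{aligned}
\mu(u\in W,\ v\in W)&<0.00011,\\
\mu(u\in W,\ v\notin W)&\geq1-1.001^2(1-0.0099)>0.007.
\end{aligned}
\end{equation}

\emph{Step 3: $V\setminus Y$ is a clique of $G$.} Draw $W$ and $W'$ independently from $\mu$. The sets $U=W\setminus W'$ and $U'=W'\setminus W$ avoid $Y$, and hence $I$, so Lemma~\ref{two} always applies. By \eqref{pairs}, an edge of $F[V\setminus Y]$ joins $U$ to $U'$ with probability at least $2\cdot0.007^2=0.000098$. It lies inside $U$ or inside $U'$ with probability at most $0.00022$. Taking expectations in Lemma~\ref{two}, we obtain
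$$0.000098\,e_F(V\setminus Y)\leq0.000011\,e_F(V\setminus Y).$$
So $e_F(V\setminus Y)=0$.

\emph{Step 4: $Y$ is a certificate at $Y^+$.} Consider the halves $A$ with $A\cap Y=Y^+$. By Step~3, they all separate the same number of edges of $G[V\setminus Y]$. So there are numbers $\ell_0$ and $\ell_u$ such that, for all of them,
$$\cro_G(A)=\ell_0+\sum_{u\in A\setminus Y}\ell_u.$$
Let $u,v\notin Y$ be distinct. By \eqref{pairs}, some $W$ in the support of $\mu$ contains $u$ but not $v$. Take a certificate at $W$ of size at most $n/50$, and enlarge it by $Y\cup\{u,v\}$. This gives a half $A$ with $A\cap Y=Y^+$, $u\in A$, $v\notin A$ and $\cro_G(A)=b$. Since $A$ is optimal, $\ell_u\geq\ell_v$. As $u$ and $v$ were arbitrary, all the $\ell_u$ with $u\in V\setminus Y$ are equal. Hence $\cro_G(A)=b$ for every half with $A\cap Y=Y^+$.

Thus $Y$ is a certificate of size at most $\varepsilon n$ at every set in the support of $\mu$. This contradicts the definition of $\mathcal W$.
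\qed

\begin{proposition}\label{mantel}
For large $n$, every rank proof of $x(K_n)\leq\lfloor n^2/4\rfloor$ from $R(n,3)$ has length at least $\frac12e^{\min(\beta,\gamma)n}$.
\end{proposition}

\proof
If the proof is shorter, then some $W$ avoids the events of Lemmas~\ref{back} and~\ref{shrink} for all lines at once. The last line has the empty certificate. So there is a first line $i$ that has a certificate of size at most $\varepsilon n$ at $W$. By the choice of $W$, some line $j<i$ has a certificate of size at most $n/50$ at $W$, and then also one of size at most $\varepsilon n$. This contradicts the choice of $i$.
\qed

\subsection{A lower bound for $T(n,a,2)$}\label{general}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $H$ be the Tur\'an graph, and let $V'$ be the union of two of its largest parts. Then $n'=|V'|\geq2n/(a-1)$ and $e_H(V')=\lfloor n'^2/4\rfloor$. Given $y\in R(n',3)$ on the vertex set $V'$, extend it to a vector $\hat y$ that agrees with the characteristic vector of $H$ on all pairs not contained in $V'$.

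We claim that $\hat y\in R(n,a)$. If a set of $a$ vertices has three vertices in $V'$, then it contains a triangle of weight at most $2$. Otherwise it has at least $a-2$ vertices in the other $a-3$ parts, and so it contains a pair of weight $0$. In both cases its total weight is at most $\binom a2-1$.

Now substitute $\hat y$ for $x$ in a rank proof of Tur\'an's inequality. Each line $x(G)\leq b$ becomes $y(G[V'])\leq b'$ for some integer $b'$. By the claim, the new lines form a rank proof from $R(n',3)$, of the same length. Its last line is $y(K_{n'})\leq\lfloor n'^2/4\rfloor$. Proposition~\ref{mantel} completes the proof.
\end{proof}

\begin{corollary}
For fixed $a\geq3$, the shortest rank proof of Tur\'an's inequality has length $2^{\Theta(n)}$, while the shortest cutting-plane proof has length $O(n^{2a})$.
\end{corollary}

\proof
The derivation in \cite[Section~2]{Ray} is a rank proof of Tur\'an's inequality with at most one line for each subset of $[n]$. Combine this with Theorems~\ref{upper} and~\ref{lower}.
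\qed

\section{Conclusion}

Raymond asks whether the rank facets of stable set polytopes of quasi-line graphs have analogs for the Tur\'an polytope. By Theorem~\ref{lower}, no new family of rank inequalities can lead to a subexponential derivation of Tur\'an's bound for fixed $a$. On the other hand, the doubling inequalities, which she uses to show that her bound is attained, lead to a derivation of polynomial length once a vertex may be copied many times.

Several questions remain. Our lower bound does not cover coefficients equal to $2$, and we do not know whether bounded coefficients allow a short proof. One obstacle is that the estimate $p\leq1$ in \eqref{viol} fails for a doubling inequality. We also do not know whether the exponent of $n$ in Theorem~\ref{upper} must grow with $a$. Finally, both theorems concern graphs only. Lemma~\ref{merge} relies on finding, among any $a$ vertices, two that lie in no common edge. A $3$-uniform hypergraph with no clique of size $4$ need not contain such a pair at all, so a short polyhedral proof in that case would need another idea.

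\end{document}
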